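\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\1}{\operatorname{\mathsf{1}}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Large Deviations Of Sums Entirely Due To\\ One, Two, Or Many Summands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n$ be independent, with a common symmetric density of order $|u|^{-1-\al}$ at infinity, where $\al\in(0,2)$. Large deviations of their sum are known to be mainly due to one summand. We ask whether ``mainly'' can be dropped. Let $D$ be the least number such that changing at most $D$ summands can turn the sample into an \emph{exact} sample conditioned on the sum exceeding $x$. In the large-deviation range $nx^{-\al}\to0$, we show that $D=1$ for a two-sided Pareto law if $\al\le1/2$, whereas for $\al>1/2$ no density in the class has $D=1$ throughout this range. For $\al<1$, eventually $D\le2$. For $\al\ge1$, $D$ is unbounded, and for $\al>1$ its exact order is $\log(x^\al/n)/\log(1+x/n)$.
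\end{abstract}

\section{Introduction, results, and discussion.}

Fix $\al\in(0,2)$, and consider independent random variables $X_1,X_2,\dots$ with a common even density $f$ such that
\begin{equation}\label{eq:f}
f(u)\asymp u^{-1-\al}\quad\text{as}\quad u\to\infty.
\end{equation}
For natural $n$ and real $x>0$, put $S_n:=X_1+\dots+X_n$ and $\ep:=nx^{-\al}$.

Continuing the work of Heyde \cite{heyde}, Pinelis \cite{pinelis} proved that $\P(S_n>x)\to0$ if and only if
\begin{equation}\label{eq:LD}
\ep\to0.
\end{equation}
He showed that then, given $S_n>x$, with probability tending to $1$ one summand exceeds $x$, while the others and their sum are $o(x)$. His results also give, under \eqref{eq:LD},
\begin{equation}\label{eq:pin}
\P(S_n>x)\asymp\ep,\qquad \P(S_n>x)\le(1+o(1))\,n\P(X_1>x).
\end{equation}

Another form of the one-summand principle is due to Armend\'ariz and Loulakis \cite{AL}. For subexponential laws and large enough $x$, the conditioned sample is close in total variation to an unconditioned sample with one summand replaced. For regularly varying tails, Vogel \cite{vogel} bounded the error of such an approximation, and Berger, Birkner, and Yuan \cite{BBY} studied its range of validity. All these statements allow an exceptional event of small probability.

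Here we ask how many summands are needed if no exceptional event is allowed. Let $P$ be the law of $(X_1,\dots,X_n)$, and let $Q$ be its conditional law given $S_n>x$. Define $D(n,x)$ as the least integer $m$ for which there is a coupling of random vectors $X\sim P$ and $Y\sim Q$ with
\begin{equation*}
d(X,Y):=\#\{i\colon X_i\ne Y_i\}\le m\quad\text{almost surely}.
\end{equation*}
Thus, $D(n,x)$ is the $\infty$-Wasserstein distance between $P$ and $Q$ for the Hamming metric, and $1\le D(n,x)\le n$. The equality $D(n,x)=1$ says that the deviation is \emph{entirely} due to one summand, whose index may depend on the sample.

\begin{theorem}\label{th:one}
\emph{(i)} If $\al\le1/2$ and
\begin{equation}\label{eq:pareto}
f(u)=\tfrac\al2\,(1+|u|)^{-1-\al},
\end{equation}
then $D(n,x)=1$ for all $n$ and all $x\ge n$.

\emph{(ii)} If $1/2<\al<1$, then for every $f$ as in \eqref{eq:f} there is a sequence of pairs $(n,x)$ satisfying \eqref{eq:LD} along which $D(n,x)\ge2$. If $u^{1+\al}f(u)$ has a limit as $u\to\infty$, then eventually $D(n,x)\ge2$ whenever $n\to\infty$ and \eqref{eq:LD} holds.
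\end{theorem}

\begin{theorem}\label{th:two}
If $\al<1$, then for every $f$ as in \eqref{eq:f} there is $\ep_0>0$ such that $D(n,x)\le2$ whenever $\ep\le\ep_0$.
\end{theorem}

\begin{theorem}\label{th:many}
Let $f$ be as in \eqref{eq:f}, and let $n$ and $x$ vary so that \eqref{eq:LD} holds. If $1<\al<2$, then
\begin{equation}\label{eq:many}
D(n,x)\asymp\frac{\log(x^\al/n)}{\log(1+x/n)}.
\end{equation}
If $\al=1$, then
\begin{equation}\label{eq:cauchy}
D(n,x)\gtrsim\frac{\log(x/n)}{\log\big(1+x/(n\log(en))\big)}.
\end{equation}
\end{theorem}

For positive quantities, $a\gtrsim b$ means that $\liminf a/b>0$, and $a\asymp b$ means that $a\gtrsim b\gtrsim a$. Condition \eqref{eq:LD} forces $x\to\infty$ but allows $n$ to stay bounded.

\begin{remark}
Theorem~\ref{th:many} gives $D(n,n\log n)\gtrsim\log\log n$ for $\al=1$, and $D(n,n^\gamma)\asymp n^{1-\gamma}\log n$ for $1/\al<\gamma\le1$. Hence the class considered in \cite{pinelis} contains a law whose large deviations are all entirely due to one summand \emph{if and only if $\al\le1/2$}. For the density \eqref{eq:pareto}, as $n\to\infty$ under \eqref{eq:LD}, the number $D(n,x)$ is eventually $1$ if $\al\le1/2$, is eventually $2$ if $1/2<\al<1$, and can tend to infinity if $\al\ge1$. \qed
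\end{remark}

\begin{remark}
Under an optimal coupling, the empirical measures of $X$ and $Y$ differ by at most $D(n,x)/n$ on every set. Unlike total variation bounds, this yields comparisons for arbitrarily rare events. For instance, in Theorem~\ref{th:one}(i), the $(j+1)$th largest summand given $S_n>x$ is stochastically at most the $j$th largest unconditioned summand, jointly for all $j<n$. \qed
\end{remark}

\begin{remark}
The polynomial growth in \eqref{eq:many} is not caused by the almost-sure requirement. For $n\ge2$, under \eqref{eq:LD}, every coupling has $\E d(X,Y)\gtrsim n/x$. Indeed, the probability $\P(x<S_{n-1}\le x+1)$ is at least
\[
(n-1)\P\Big(|S_{n-2}|\le\tfrac x4,\ \max_{i\le n-2}|X_i|\le\tfrac x4\Big)\inf_{[x/2,2x]}f\gtrsim nx^{-1-\al}.
\]
So, by symmetry and \eqref{eq:pin},
\[
\P(X_i\ne Y_i)\ge\P(Y_i>0)-\frac12=\frac{\P(|S_{n-1}-x|\le|X_n|)}{4\P(S_n>x)}\gtrsim\frac1x
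\]
for each $i$. \qed
\end{remark}

\begin{remark}
The threshold $1/2$ comes from the change of sign of the second-order term in the tail of a convolution, known from Omey and Willekens \cite{OW}. The proofs also use compressions (see e.g.\ \cite{BL}), size-bias couplings (see e.g.\ \cite{GR}), and Marton's step-by-step coupling \cite{marton}. We know of no earlier study of $D(n,x)$. We do not prove an upper bound matching \eqref{eq:cauchy}. Nor do we decide between the values $1$ and $2$ for densities other than \eqref{eq:pareto} when $\al\le1/2$. \qed
\end{remark}

\section{Proofs.}

The letters $C$ and $c$ denote positive constants that depend only on $f$ and may change from line to line. Let $W,W_1,W_2,\dots$ be independent copies of $|X_1|$, with law $\mu$ and density $g$. Put
\[
T_k:=W_1+\dots+W_k,\quad G_k(z):=\P(T_k>z),\quad G:=G_1,\quad q_{k,j}:=\E G_k(x+T_j),
\]
with $T_0:=0$. Fix $u_0\ge1$ such that $G(u_0)\le1/2$ and $c\le u^{1+\al}g(u)\le C$ for $u\ge u_0$. We have $c\le(1+u)^\al G(u)\le C$ for all $u\ge0$. In particular,
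\begin{equation}\label{eq:trunc}
\E\min(W,r)\le Cr^{1-\al}\quad\text{for all $r>0$, if $\al<1$.}
\end{equation}
Since $G_2(z)=G(z)+\int_0^zG(u)g(z-u)\,du$ for $z>0$, we also have
\begin{equation}\label{eq:J}
J'(z)=2G(z)-G_2(z),\quad\text{where}\quad J(z):=\int_0^zG(u)G(z-u)\,du.
\end{equation}

Let $H:=\{y\in\R^n\colon\sum_iy_i>x\}$, so that $Q=P(\cdot\mid H)$. For a set $B$, let $B^m$ be the set of points at Hamming distance at most $m$ from $B$. If $B$ is compact, then $B^m$ is closed; if $B$ is $\sigma$-compact, then so is $B^m$. We use two classical facts.
\begin{itemize}
\item By Strassen's theorem \cite{strassen}, $D(n,x)\le m$ if and only if $Q(B)\le P(B^m)$ for all compact $B$. The same criterion applies to laws on a finite product space.
\item By Harris's inequality \cite{harris} and Strassen's theorem, a random vector whose density relative to $\mu^k$ is coordinatewise nonincreasing (nondecreasing) can be coupled to lie coordinatewise below (above) a vector with law $\mu^k$.
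\end{itemize}

We begin with three lemmas. For a finite tuple $y$, put $N_y(t):=\#\{i\colon y_i>t\}$. The first lemma reduces exact agreement of coordinates to a one-sided comparison.

\begin{lemma}\label{lem:compress}
Let $m\ge1$. If $X\sim P$ and $Y\sim Q$ can be coupled so that almost surely $N_Y(t)\le N_X(t)+m$ for all real $t$, then $D(n,x)\le m$.
\end{lemma}

\begin{proof}
The $(j+m)$th largest coordinate of $Y$ is at most the $j$th largest coordinate of $X$. Pair these coordinates, pair the remaining ones arbitrarily, and list the pairs in uniformly random order. As $P$ and $Q$ are exchangeable, we obtain a coupling in which $Y_i>X_i$ for at most $m$ indices $i$.

Split $\R$ into $L$ consecutive intervals, each of probability $1/L$ under $f$. Let $P_L$ and $Q_L$ be the induced laws on $\{1,\dots,L\}^n$. Then $P_L$ is uniform, and the mass function of $Q_L$ is nondecreasing, because $H$ is an increasing set. The coupling above shows that
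\begin{equation}\label{eq:hall}
Q_L(B)\le P_L(B^m)
\end{equation}
for all increasing sets $B$.

Now let $B$ be arbitrary. Fix a coordinate direction, and replace each section $B_w$ in this direction, for $w\in\{1,\dots,L\}^{n-1}$, by the top segment of $\{1,\dots,L\}$ of the same size. This does not decrease $Q_L(B)$. It also does not increase $|B^m|$. Indeed, the section of $B^m$ over $w$ is full if some $B_{w'}$ with $d(w,w')<m$ is nonempty. Otherwise it is the union of the $B_{w'}$ with $d(w,w')=m$, and these sets become nested. Each replacement that changes $B$ increases the sum of all coordinates of its points, so finitely many replacements lead to an increasing set. Thus \eqref{eq:hall} holds for all $B$, and $P_L$ and $Q_L$ have a coupling with $d\le m$.

Sample the coordinates according to $f$ within the selected intervals, using the same value whenever the two intervals agree. This couples $P$, with $d\le m$, to the law whose $P$-density is the average of $dQ/dP$ over each cell. For nested partitions with $L=2^l\to\infty$, these laws converge to $Q$ by martingale convergence. Since the set $\{d\le m\}$ is closed, any weak limit point of the couplings has the required property.
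\end{proof}

For laws $\lambda,\lambda'$ of tuples of positive numbers, write $\lambda\preceq_m\lambda'$ if $y\sim\lambda$ and $y'\sim\lambda'$ can be coupled so that $N_y\le N_{y'}+m$ everywhere. Let $\mu_k[\psi]$ be the probability measure whose $\mu^k$-density is proportional to $\psi(w_1+\dots+w_k)$.

\begin{lemma}\label{lem:signs}
Let $m\ge1$. Suppose that the following hold whenever $1\le k\le n$, $j=n-k$, and $z\ge x$:
\begin{itemize}
\item[\emph{(a)}] if $k>m$, then $\mu_k[\1_{(z,\infty)}]\preceq_m\mu^{k-m}$ and $(k-m)G_k(z)\le kG_{k-1}(z)$;
\item[\emph{(b)}] $\mu^{j+m}\preceq_m\mu_j[G_k(x+\cdot)]$ and $(j+1)q_{k,j}\le(j+1+m)q_{k,j+1}$.
\end{itemize}
Then $D(n,x)\le m$.
\end{lemma}

\begin{proof}
Let $K$ and $K'$ be the numbers of positive coordinates of $X\sim P$ and $Y\sim Q$. The likelihood ratio $r_k:=\P(K'=k)/\P(K+m=k)$ is proportional to $q_{k,n-k}\binom nk/\binom n{k-m}$ for $m\le k\le n$. By the numerical inequalities in (a) and (b), for $m<k\le n$,
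\[
\frac{r_k}{r_{k-1}}=\frac{(j+1)q_{k,j}}{(j+1+m)q_{k,j+1}}\cdot\frac{(k-m)q_{k,j+1}}{kq_{k-1,j+1}}\le1.
\]
As $K'\le n$ and $K+m\ge m$, we can therefore couple so that $K'\le K+m$.

Given $K'=k$, the moduli of the negative coordinates of $Y$ have law $\mu_j[G_k(x+\cdot)]$. Given $K$, those of $X$ form a sample from $\mu$ of size $n-K\le j+m$. By (b), we can couple them so that $N_Y(t)\le N_X(t)+m$ for $t<0$.

Given its negative coordinates, $Y$ has positive coordinates with law $\mu_k[\1_{(z,\infty)}]$ for some $z\ge x$. Those of $X$ form a sample from $\mu$ of size $K\ge k-m$. By (a), or trivially if $k\le m$, we can couple them so that $N_Y(t)\le N_X(t)+m$ for $t\ge0$. Now apply Lemma~\ref{lem:compress}.
\end{proof}

The third lemma is a local bound of a familiar type (cf.\ \cite{doney}). We prove it under \eqref{eq:f} by conditioning on the largest term, as in \cite{darling}.

\begin{lemma}\label{lem:density}
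\emph{(i)} If $\al<1$, then the density of $T_k$ at $y\ge ku_0$ is at most $Cky^{-1-\al}$.

\emph{(ii)} Let $b\ge u_0$, and let $R_k$ be the sum of $k$ independent variables distributed as $X_1$ given $|X_1|>b$. Then the density of $R_k$ at $y>0$ is at most $Ckb^\al y^{-1-\al}$.
\end{lemma}

\begin{proof}
Put $b:=1$ in case (i). The case $k=1$ is clear. For $k\ge2$, let $h$ be the density of one term, and let $R$ and $M$ be the sum and the largest modulus of $k-1$ terms. The density in question equals $k\E[h(y-R);\,|y-R|>M]$. Where the integrand is nonzero, $|y-R|\ge u_0$ and $y/|y-R|\le1+|R|/M$. So the density is at most $Ckb^\al y^{-1-\al}\E(1+|R|/M)^4$.

Let $v(r)$ be the probability that one term exceeds $r$ in modulus. Given the term of largest modulus, $R/M$ is $\pm1$ plus a sum of $k-2$ independent variables in $[-1,1]$. In case (i) they are nonnegative with mean at most $Cv(M)$. In case (ii) they are symmetric with variance at most $Cv(M)$. These bounds are trivial if $v(M)\ge1/2$, and otherwise follow from \eqref{eq:f}. Hence $\E(1+|R|/M)^4\le C\E(1+kv(M))^4$. This is bounded, since $v(M)$ is the minimum of $k-1$ independent uniform variables on $[0,1]$.
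\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}(i)]
We verify the conditions of Lemma~\ref{lem:signs} with $m=1$. Here $G(z)=(1+z)^{-\al}$ for $z\ge0$, so
\[
J(z)=(z+2)^{1-2\al}\int_{1/(z+2)}^{1-1/(z+2)}(v(1-v))^{-\al}\,dv.
\]
This is nondecreasing because $\al\le1/2$. By \eqref{eq:J}, $2G_1-G_0-G_2\ge0$ on $\R$. Convolving with the law of $T_k$, we see that $G_k(z)$ is concave in $k\ge0$. Since $G_0\ge0$,
\begin{equation}\label{eq:concave}
(k-1)G_k(z)\le kG_{k-1}(z)\quad\text{for all $k\ge1$ and $z\in\R$.}
\end{equation}

The variables $Z_i:=1+W_i$ are Pareto: $\P(Z_i>t)=t^{-\al}$ for $t\ge1$. Put $\Sigma_k:=Z_1+\dots+Z_k$ and $\Pi_k(y):=\P(\Sigma_k>y)=G_k(y-k)$. The minimum of $Z_1,\dots,Z_k$ has tail $t^{-k\al}$. Given that it equals $r$, the other variables divided by $r$ are again independent Pareto variables. So, for bounded $\psi$ and $t>0$, the function $\Psi_k(t):=\E\psi(t\Sigma_k)$ satisfies
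\[
\Psi_k(t)=t^{k\al}\int_t^\infty k\al r^{-k\al-1}\E\psi\big(r(1+\Sigma_{k-1})\big)\,dr.
\]
Consequently,
\begin{equation}\label{eq:euler}
t\Psi_k'(t)=k\al\big[\Psi_k(t)-\E\psi\big(t(1+\Sigma_{k-1})\big)\big]
\end{equation}
wherever the last expectation is continuous in $t$.

For $\psi=\1_{(1,\infty)}$, the bracket in \eqref{eq:euler} equals $(G_k-G_{k-1})(1/t-k)$, and $\Psi_k(t)=\Pi_k(1/t)$. So \eqref{eq:concave} gives $t\Psi_k'\le\al\Psi_k$. That is,
\begin{equation}\label{eq:scale}
y^\al\Pi_k(y)\text{ is nondecreasing in $y>0$.}
\end{equation}

\emph{Condition (a).} Take $k$ Pareto variables conditioned on $\Sigma_k>y$, where $y\in\R$. We claim that they can be coupled with $k-1$ unconditioned ones so that, for every $i<k$, the $i$th smallest of the former is at most the $i$th smallest of the latter. For $k=1$ there is nothing to prove. For $k\ge2$, by \eqref{eq:scale}, the conditioned minimum exceeds $t\ge1$ with probability
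\[
t^{-k\al}\,\Pi_k(y/t)/\Pi_k(y)\le t^{-(k-1)\al}.
\]
So we can couple the two minima $r,r'$ with $r\le r'$. After division by $r$, the remaining conditioned variables are $k-1$ Pareto variables conditioned on $\Sigma_{k-1}>y/r-1$. After division by $r'$, the remaining unconditioned ones are $k-2$ independent Pareto variables. Induction proves the claim, which together with \eqref{eq:concave} gives (a).

\emph{Condition (b).} Call a continuous $\psi\colon(0,\infty)\to(0,1]$ admissible if $s^\al\psi(s)$ is nondecreasing. Then $s\mapsto\psi(a+rs)$ is admissible for all $a\ge0$ and $r>0$, and $t^\al\Psi_j(t)$ is nondecreasing. If the law of $j\ge1$ Pareto variables is weighted by $\psi(\Sigma_j)$, their minimum therefore exceeds $t\ge1$ with probability
\[
t^{-j\al}\,\Psi_j(t)/\Psi_j(1)\ge t^{-(j+1)\al}.
\]
Given that the minimum is $r$, the other variables divided by $r$ carry the admissible weight $\psi(r+r\Sigma_{j-1})$. The same induction now couples the weighted sample with $j+1$ unweighted variables so that, for $i\le j$, the $i$th smallest unweighted variable is at most the $i$th smallest weighted one.

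The weight $G_k(x+T_j)=\Pi_k(x+k-j+\Sigma_j)$ is admissible, by \eqref{eq:scale} and because $x\ge n$. This proves the first part of (b). For the second part, use the admissible function $\psi(s)=\Pi_k(x+k-j-1+s)$. By \eqref{eq:euler}, the inequality $\Psi_{j+1}'(1)\ge-\al\Psi_{j+1}(1)$ reads $(j+1)(q_{k,j+1}-q_{k,j})\ge-q_{k,j+1}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}(ii)]
Put $\Delta(x):=x^{2\al}(G_2(x)-2G(x))$. For $1/2<\al<1$ we have $J(z)\asymp z^{1-2\al}\to0$. By \eqref{eq:J}, $J(z)=\int_z^\infty u^{-2\al}\Delta(u)\,du$, and so $\limsup_{x\to\infty}\Delta(x)>0$. Also,
\[
x^{-2\al}\Delta(x)=2\int_0^{x/2}g(u)\big(G(x-u)-G(x)\big)\,du+G(x/2)^2-2G(x)G(x/2).
\]
By \eqref{eq:trunc}, the range $u\le\eta x$ contributes at most $C\eta^{1-\al}x^{-2\al}$ here. Substituting $u=vx$ in the rest of the integral, we see that $\Delta(x)$ converges if $u^{1+\al}f(u)$ does.

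So it suffices to show that eventually $D(n,x)\ge2$ along any sequence with
\[
n\to\infty,\qquad\ep\to0,\qquad\liminf\Delta(x)>0.
\]
(For the first assertion, take suitable $x\to\infty$ and $n=\lfloor x^{\al/2}\rfloor$.)

Fix $0<\delta<\eta\le1/3$, and let $N:=N_X(\eta x)$. If $D(n,x)=1$, then $\E(N\mid S_n>x)\le\E N+1$. By \eqref{eq:pin}, this implies
\begin{equation}\label{eq:test}
\P(N=2,S_n>x)-\P(N=0,S_n>x)\le\tfrac14n^2G(x)G(\eta x)+o(\ep^2).
\end{equation}

The variables $X_i\1(0<X_i\le\eta x)/(\eta x)$ lie in $[0,1]$, and their means add up to $O(\ep)$. So Chernoff's bound gives $\P(N=0,S_n>x)=O(\ep^{1/\eta})=o(\ep^2)$. Next,
\[
\P(N=2,S_n>x)\ge\frac14\binom n2\P\big(W_1,W_2>\eta x,\ T_2>(1+\delta)x\big)\P(T_{n-2}\le\delta x).
\]
The last factor tends to $1$, by \eqref{eq:trunc} and Markov's inequality. The preceding probability is $O(x^{-2\al})$. With $C_\eta$ depending only on $f$ and $\eta$, it is at least
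\begin{multline*}
G_2(x)-2\E[G(x-W);\,W\le\eta x]-C_\eta\delta x^{-2\al}\\
\ge2G(x)G(\eta x)+x^{-2\al}\big(\Delta(x)-C\eta^{1-\al}-C_\eta\delta\big).
\end{multline*}
Hence \eqref{eq:test} yields $\Delta(x)\le C\eta^{1-\al}+C_\eta\delta+o(1)$. This eventually fails if first $\eta$ and then $\delta$ are chosen small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
We verify the conditions of Lemma~\ref{lem:signs} with $m=2$, taking $\ep$ small throughout. In particular, $x\ge2nu_0$. Lemma~\ref{lem:density}(i) and the bound $G_k\ge1-(1-G)^k$ give, for $1\le k\le n$ and $y\ge x/2$,
\begin{equation}\label{eq:Gk}
-G_k'(y)\le Cky^{-1-\al},\qquad(1-C\ep)kG(y)\le G_k(y)\le Cky^{-\al}.
\end{equation}

\emph{The numerical inequalities.} Write $G_k(z)-G_{k-1}(z)=\P(T_{k-1}\le z<T_k)$, and distinguish the cases $W_k>z$, $W_k\le z/2$, and $z/2<W_k\le z$. By \eqref{eq:Gk} and \eqref{eq:trunc}, this probability is at most
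\begin{multline*}
G(z)+Ckz^{-1-\al}\E\min(W,z)+Cz^{-1-\al}\E\min(T_{k-1},z)\\
\le(1+C\ep)G(z)\le2G_k(z)/k.
\end{multline*}
This is the inequality in (a). Also, $G_k(z)-G_k(z+w)\le CG_k(z)\min(1,w/x)$ for $z\ge x$ and $w\ge0$. So $q_{k,j+1}\ge(1-Cx^{-\al})q_{k,j}$, which gives the inequality in (b).

\emph{The coupling in (a).} We delete two coordinates so that the remaining ones have a nonincreasing density. Put $\ell(u):=ug(u)$, which vanishes for $u<0$, and
\[
U\psi(s):=\int_0^\infty g(u)\psi(s+u)\,du,\qquad V\psi(s):=\int_0^\infty\ell(u)\psi(s+u)\,du.
\]
Both operators preserve monotonicity. Consider densities relative to powers of $\mu$ that depend only on the sum $s$ of the coordinates. Deleting a uniformly chosen coordinate turns the density $\psi(s)$ into $U\psi(s)$. Deleting one of $k$ coordinates with probability proportional to its size turns the density $sh(s)$ into $kVh(s)$.

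Apply a size-biased deletion to $\mu_k[\1_{(z,\infty)}]$. The new density is proportional to
\[
\rho(s):=\int_{u>z-s}\frac{\ell(u)}{s+u}\,du
=\int_0^\infty\frac{\ell(u)\,du}{\max(s+u,z)}-\frac1z\int_0^{(z-s)_+}\ell(u)\,du.
\]
So $\rho'(s)\le\ell(z-s)/z$, and $\rho(s)\ge G(z)/2\ge cz^{-\al}$ for $s\le z$. By \eqref{eq:trunc}, we can fix $\delta\in(0,1)$, depending only on $f$, such that
\[
\sigma(s):=\frac\delta z\int_0^{(z-s)_+}\ell(u)\,du\le\frac{\rho(s)}2\quad\text{for all $s>0$.}
\]
Put $h(s):=(\rho(s)-\sigma(s))/s$. Make the second deletion uniform with probability $\sigma(s)/\rho(s)$, and size-biased otherwise. The resulting density is proportional to $U\sigma+(k-1)Vh$.

Almost everywhere,
\[
h'(s)\le\frac{2\ell(z-s)}{zs}-\frac{\rho(s)}{2s^2}.
\]
The right-hand side is negative for $s\le\eta z$, if $\eta\in(0,1/2)$ is a small enough constant. Hence $h'(s)\le C\ell(z-s)/z^2$ for almost all $s>0$. So $h+C_1\sigma/z$ is nonincreasing for a constant $C_1$. It remains to check that $U\sigma-C_1(k-1)V\sigma/z$ is nonincreasing. Its derivative at $s$ is
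\begin{equation}\label{eq:conv}
-\frac\delta z\Big[(g*\ell)(r)-\frac{C_1(k-1)}z(\ell*\ell)(r)\Big],\quad\text{where }r:=z-s.
\end{equation}
For $r\le2u_0$ we have $(\ell*\ell)(r)\le2u_0(g*\ell)(r)$. For $r>2u_0$ we have
\begin{align*}
(\ell*\ell)(r)&=2\int_0^{r/2}\ell(u)\ell(r-u)\,du\le Cr^{1-2\al},\\
(g*\ell)(r)&\ge\int_0^{r/2}g(u)\ell(r-u)\,du\ge cr^{-\al}.
\end{align*}
Thus $\ell*\ell\le Cz^{1-\al}\,g*\ell$ on $(0,z]$, and \eqref{eq:conv} is nonpositive for small $\ep$. By Harris's inequality, the remaining $k-2$ coordinates can be coupled below a sample from $\mu^{k-2}$. This proves (a).

\emph{The coupling in (b).} We may assume that $j\ge1$. This time we insert two coordinates so as to obtain a nondecreasing density. By \eqref{eq:Gk}, the weight $\psi(s):=G_k(x+s)/G_k(x)$ satisfies
\[
\psi(s)\ge c\Big(\frac x{x+s}\Big)^\al,\qquad\psi'(s)\ge-\frac C{x+s}.
\]
If from $w\sim\mu^{j+1}$ we delete coordinate $i$ with probability proportional to $w_i+x/(j+1)$, the remaining coordinates have the density
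\[
\chi(s):=\E\frac{x+(j+1)W}{x+s+W}\le\frac x{x+s}+\frac{Cn}{(x+s)^\al}\le C\Big(\frac x{x+s}\Big)^\al.
\]
So $\psi=\delta_1\chi+\psi_1$ with $\psi_1\ge0$, for some $\delta_1>0$ depending only on $f$. Since $\chi$ is nonincreasing, $\psi_1'(s)\ge-C/(x+s)$.

Treat the two components of this mixture separately. In the component $\psi_1$, append two independent copies of $W$. In the component $\delta_1\chi$, first reverse the deletion just described, which yields the measure $\delta_1\mu^{j+1}$. Then insert, at a uniformly random position, an independent variable whose $\mu$-density is proportional to $\phi(u):=\log(1+u/x)$. The resulting $\mu^{j+2}$-density is proportional to
\[
\psi_1(w_1+\dots+w_j)+\frac{\delta_1}{(j+2)\E\phi(W)}\sum_{i=1}^{j+2}\phi(w_i).
\]
Here $\E\phi(W)=\int_0^\infty G(u)(x+u)^{-1}du\le Cx^{-\al}$. So the partial derivative in $w_i$ is at least $(c/\ep-C)/(x+w_i)\ge0$. Harris's inequality now gives (b), and the theorem follows.
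\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:many}]
Put $a_n:=n$ if $\al>1$ and $a_n:=n\log(en)$ if $\al=1$. For a constant $K$ to be chosen, let
\[
r:=x/a_n,\qquad t:=1+2Kr,\qquad p:=Kr/t\le1/2.
\]
For bounded $n$ the claimed lower bounds are $O(1)$, so we may assume that $n\ge16K^2$. As eventually $x\ge2\sqrt n$, we then have $t\le x/\sqrt n$.

Let $P^*$ be the law of $n$ independent coordinates, each of which is marked with probability $p$. A marked coordinate is distributed as $X_1$ given $X_1>t$, and an unmarked one as $X_1$. Then $dP^*/dP$ at $y$ is proportional to $e^{\lambda N_y(t)}$, where
\[
e^\lambda=1+\frac{2p}{(1-p)G(t)}\le1+CKr(1+2Kr).
\]
In an optimal coupling, $N_Y(t)\le N_X(t)+D(n,x)$. Therefore
\begin{equation}\label{eq:tilt}
\frac{P^*(H)}{P(H)}=\frac{\E e^{\lambda N_Y(t)}}{\E e^{\lambda N_X(t)}}\le e^{\lambda D(n,x)}.
\end{equation}

Under $P^*$, let $\Xi$ be the sum of $\min(y_i,x)$ over the marked coordinates $y_i$. Its mean is
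\[
M:=np\int_0^x\min\big(1,G(u)/G(t)\big)\,du.
\]
We always have $M\ge npt$, and for $\al=1$ we have $M\ge cnpt(1+\log(x/t))$. So in both cases $M\ge cpta_n=cKx$. Choose $K$ so that $M\ge2x$.

Since $\E\Xi^2\le M^2+xM$, the Paley--Zygmund inequality gives $\P(\Xi>x)\ge1/6$. The sum of the unmarked coordinates is conditionally symmetric, so $P^*(H)\ge1/12$. Finally, $P(H)\le C\ep$ by \eqref{eq:pin}, and $\lambda\le C\log(1+r)$. Thus \eqref{eq:tilt} yields $D(n,x)\gtrsim\log(1/\ep)/\log(1+r)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:many}]
Let $1<\al<2$ and $n\ge2$. Take $\ep$ small, so that $x$ is large and $n\le x^2$. We first prove Strassen's condition up to a factor $1+1/(2n)$, and then remove this factor at the cost of one more coordinate. Put
\[
\beta:=\frac{\al-1}2,\qquad b:=x^{1-\beta/\al},\qquad L:=\frac{11}\beta,\qquad\theta:=\frac{4L\log(1/\ep)}x.
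\]
Then $(x/b)^\al=x^\beta$ and $\nu:=nG(b)\asymp\ep x^\beta$. Also, $\theta b\le1$ and $G(b)\le\theta$.

Call a coordinate \emph{big} if its modulus exceeds $b$. Let $k(y)$ be the number of big coordinates of $y$, and $s(y)$ the sum of the others. With $R_k$ as in Lemma~\ref{lem:density} and $R_0:=0$, put $\rho_k(s):=\P(R_k>x-s)$.

\emph{Step 1: envelopes.} We construct functions $0\le\rho_k^-\le\rho_k\le\rho_k^+\le1$, each of which vanishes identically or has a $\theta$-Lipschitz logarithm, such that
\begin{equation}\label{eq:gap}
\E\big(\rho^+_{k(X)}-\rho^-_{k(X)}\big)(s(X))\le x^{-10}.
\end{equation}
For $k>x^\beta$, let $\rho_k^-:=0$ and $\rho_k^+:=1$. For $k\le x^\beta$, let $\eta_k:=\ep^L\1(k<\nu/2)$ and
\[
\rho_k^-(s):=\rho_k(\min(s,x/4)),\qquad
\rho_k^+(s):=\min\big(1,(\rho_k^-(s)+\eta_k)e^{\theta(s-x/4)_+}\big).
\]

For $1\le k\le x^\beta$ and $y\ge x/2$, L\'evy's inequality for the largest term of a symmetric sum gives
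\[
\P(R_k>y)\ge\tfrac14\big(1-(1-G(y)/G(b))^k\big)\ge ck(b/y)^\al.
\]
By Lemma~\ref{lem:density}(ii), $\log\rho_k$ is therefore Lipschitz on $(-\infty,x/2]$ with constant $C/x\le\theta$. The function $\rho_0$ vanishes on that half-line. This gives the required regularity of $\rho_k^\pm$, and also $\rho_k(s)\le\rho_k^+(s)$ for $s\le x/2$. For $s\ge x/2$ we have $\rho_k^+(s)=1$, because $e^{\theta x/4}=\ep^{-L}$ and $\rho_k(x/4)\ge c\ep\ge\ep^L$ when $\nu/2\le k\le x^\beta$.

The left-hand side of \eqref{eq:gap} is at most
\[
\ep^L\P(k(X)<\nu/2)+\P(k(X)>x^\beta)+\P(s(X)>x/4).
\]
By Chernoff's bounds, the first term is at most $\ep^Le^{-\nu/8}\le C(\ep/\nu)^L\le Cx^{-11}$, and the second is at most $(C\ep)^{x^\beta}$. The variance of $s(X)$ is at most $Cx^\al b^{2-\al}$. So Bernstein's inequality bounds the third term by $\exp(-c(x/b)^{2-\al})$. This proves \eqref{eq:gap}.

\emph{Step 2: a coupling.} For large constants $C_2$ and $K$, chosen in this order, put $r:=x/n$ and
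\begin{gather*}
m:=\Big\lceil\frac{K\log(1/\ep)}{\log(1+r)}\Big\rceil,\qquad p(u):=C_2\theta(1+|u|)+\1(|u|>b),\\
\Gamma(y):=\sum_{I'\subseteq\{1,\dots,n\},\ |I'|=m}\ \prod_{i\in I'}p(y_i),\qquad\kappa:=\E\Gamma(X).
\end{gather*}
We have $\E p(X_1)\le C\theta$ and $\log(1+r)\le r/\sqrt{1+r}$. So, for large $K$,
\[
\kappa\le(Cn\theta/m)^m\le2^{-m}(1+r)^{-m/2}\le2^{-m}\ep^{K/2}\le x^{-10}.
\]
The last inequality is clear if $\ep\le x^{-\beta}$. Otherwise it holds because $m\ge n/x>x^\beta$.

Let $B$ be $\sigma$-compact. For each $I'$ of size $m$, the points that agree with some point of $B$ outside $I'$ form a set between $B$ and $B^m$. Under $P$, this set is independent of the coordinates in $I'$. Hence
\begin{equation}\label{eq:Gamma}
\int_B\Gamma\,dP\le\kappa P(B^m).
\end{equation}

Fix a set $I$ of at most $m$ indices and a function $\tau>0$ with $\theta$-Lipschitz logarithm. Let $Z$ have the law obtained by conditioning $P$ on the set of big coordinates being $I$ and then weighting by $\tau(s(y))$. We claim that $Z$ can be coupled with $X\sim P$ so that
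\begin{equation}\label{eq:fail}
\P(d(X,Z)>2m\mid X)\le\Gamma(X),\qquad\P(d(X,Z)>2m\mid Z)\le\Gamma(Z).
\end{equation}

Generate the coordinates in $I$ independently. Generate the others in order, at each step maximally coupling the law of $X_1$ with the conditional law of $Z_i$ given the earlier coordinates of $Z$. Relative to the former law, the latter has a density
\[
a(u)=h(u)\1(|u|\le b)\Big/\int_{-b}^bh(v)f(v)\,dv,
\]
where $h(0)=1$ and $\log h$ is $\theta$-Lipschitz. The denominator is $1+O(\theta)$, because $\theta b\le1$, $G(b)\le\theta$, and $\E W<\infty$. So $|\log a(u)|\le p(u)$ for $|u|\le b$, if $C_2$ is large enough.

Equivalently, we can sample all of $X$ first and then the $Z_i$ in order. A mismatch at step $i$ then has conditional probability $(1-a(X_i))_+\le p(X_i)$. We can also sample all of $Z$ first and then the $X_i$ in order. A mismatch then has conditional probability $(1-1/a(Z_i))_+\le p(Z_i)$. A union bound over sets of $m$ mismatches outside $I$ proves \eqref{eq:fail}.

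\emph{Step 3: approximate Strassen conditions.} Let $\Lambda^\pm$ be the measures with $P$-densities $\rho^\pm_{k(y)}(s(y))\1(k(y)\le m)$, and let $t^\pm$ be their total masses. Since $\1(k(y)>m)\le\Gamma(y)$, \eqref{eq:gap} gives $|t^\pm-P(H)|\le2x^{-10}$. Both measures are at most $P$ and are nonnegative combinations of the laws considered in Step~2. So \eqref{eq:Gamma} and \eqref{eq:fail} give
\[
\Lambda^+(B)\le t^+P(B^{2m})+\kappa P(B^m),\qquad t^-P(B)\le\Lambda^-(B^{2m})+\kappa P(B^m).
\]
Restrict $P$ to $H\cap\{k(y)\le m\}$, and resample the big coordinates independently from the law of $X_1$ given $|X_1|>b$. This changes at most $m$ coordinates. It produces the measure with $P$-density $\rho_{k(y)}(s(y))\1(k(y)\le m)$, which lies between $\Lambda^-$ and $\Lambda^+$. Using \eqref{eq:Gamma} for the part where $k(y)>m$, we obtain
\begin{equation}\label{eq:approx}
\begin{aligned}
P(B\cap H)&\le(t^++2\kappa)P(B^{3m}),\\
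t^-P(B)&\le P(B^{3m}\cap H)+\kappa P(B^m).
\end{aligned}
\end{equation}

To absorb the last term, let $M_i:=\max_{l\ne i}|X_l|$. Let $E_i$ be the event that $X$ agrees with some point of $B$ outside coordinate $i$. The events $E_i\cap\{X_i>x+nM_i\}$ are disjoint, and each implies that $X\in B^1\cap H$. Also, $G(u)\le Cx^4G(x+nu)$ for all $u\ge0$. Splitting according to the coordinate of largest modulus, we get
\[
P(B)\le\sum_i\E[G(M_i);E_i]\le Cx^4\sum_i\E[G(x+nM_i);E_i]\le Cx^4P(B^1\cap H).
\]
Apply this with $B^m$ in place of $B$. Since $\kappa\le x^{-10}$ and $P(H)\ge cx^{-2}$, all relative errors in \eqref{eq:approx} are $O(x^{-6})$. As $n\le x^2$, we conclude that, for all $\sigma$-compact $B$,
\begin{equation}\label{eq:almost}
Q(B)\le\Big(1+\frac1{2n}\Big)P(B^{3m}),\qquad P(B)\le\Big(1+\frac1{2n}\Big)Q(B^{3m}).
\end{equation}

\emph{Step 4: removing the error.} Let $B$ be compact and $A:=B^{3m}$. The Efron--Stein inequality for the indicator of $A$ gives $P(A)P(A^c)\le nP(A^1\setminus A)$. If $P(A)\le1/2$, then by \eqref{eq:almost}
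\[
P(A^1)\ge\Big(1+\frac1{2n}\Big)P(A)\ge Q(B).
\]
If $P(A)>1/2$, apply \eqref{eq:almost} to the open set $A^c$. Since $(A^c)^{3m}$ is disjoint from $B$,
\[
1-P(A^1)\le\Big(1-\frac1{2n}\Big)P(A^c)\le Q\big((A^c)^{3m}\big)\le1-Q(B).
\]
In both cases $Q(B)\le P(B^{3m+1})$, and so $D(n,x)\le3m+1$.

Finally, $1+r\le1+1/\ep\le\ep^{-2}$, so that $\log(1/\ep)/\log(1+r)\ge1/2$. Hence $3m+1\le C\log(1/\ep)/\log(1+r)$, which is the upper bound in \eqref{eq:many}.
\end{proof}

\end{document}
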